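# Disturbance and Gain Margins of Barrier-Based Model Reference Adaptive Control of Piecewise Affine Systems without Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which disturbances the barrier-based adaptation law of Liu and Buss for piecewise affine systems withstands when its projection is removed. Matching and dwell time conditions are assumed throughout. We show that the tracking error stays within the auxiliary performance bound under bounded matched disturbances of any size, and under unmatched disturbances below an explicit level. Above that level, no controller can keep this bound from all initial errors. Below it, any positive leakage makes all signals bounded, with no prior bounds on the gains.

A varying input gain acts differently. It can make the error rebound between opposite sides of the barrier infinitely often in finite time while the input blows up. For single-input plants, the critical relative gain variation is $2\sin\psi/(1+\sin^2\psi)$, where $\psi<\pi/2$ is the angle between the regressors at the two rebound points. Blow-up is impossible below this value. Above it, blow-up occurs for suitable disturbances if the segment between the rebound points lies inside one region. The construction extends to several inputs. With more states than inputs, it shows that no positive gain margin holds uniformly over the admissible initial data.

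## 1. Introduction

Model reference adaptive control (MRAC) of piecewise affine (PWA) systems assigns a set of adjustable gains to each region of the state space. Stability has been established with common Lyapunov functions (di Bernardo et al., 2016) and under dwell time constraints (Sang and Tao, 2012; Kersting and Buss, 2017). For switched linear systems, disturbances have also been treated by leakage, with some prior knowledge of the input gains (Yuan et al., 2018; Tao et al., 2020).

Prescribed error bounds can be enforced by barrier Lyapunov functions (Tee et al., 2009). In set-theoretic MRAC (Arabi et al., 2018; Arabi and Yucelen, 2019), the barrier enters only through the adaptation rate, and a projection confines the estimates to a known set. Liu and Buss (2021) carried this design over to PWA systems by resetting an auxiliary bound at every switch. They give two theorems. The first needs no projection and admits no disturbance. The second admits sufficiently small disturbances, possibly unmatched, and needs a projection, elementwise bounds on the nominal gains and a diagonal gain structure.

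This leaves the question of what the law does under disturbances *without* projection. The barrier then acts on the plant only through unconstrained integrators, so the error rebounds from it, and a disturbance can add energy at each rebound. Funnel control avoids this by using the barrier as a proportional gain, and it tolerates bounded matched disturbances and uncertain input gains of known sign (Ilchmann et al., 2002; Lanza et al., 2025). Those results do not cover a barrier that acts only through adaptation. Computable margins for classical MRAC, such as the delay margin of Hussain et al. (2017), rely on projection. We know of no exact gain margin for a barrier adaptation law.

We obtain two results under the matching and dwell time conditions of Section 2.

1. **Additive disturbances need no projection** (Theorem 1). Bounded matched disturbances may be arbitrarily large, and the tolerated unmatched level is the best possible for the auxiliary bound (Proposition 1). With leakage this yields the conclusions of the robust theorem of Liu and Buss, without known gain bounds or diagonal structure.
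2. **Input gain variations can cause finite escape** (Theorem 2). For one input we find the threshold, leaving only the case of equality open. For several inputs we give lower and upper bounds on it.

The first proof shifts the nominal gains by a fictitious high-gain feedback, an idea from passification (Fradkov, 1974). Here the affine gain makes that feedback representable during tracking. The second proof leads to a recurrence which, read backwards in time, is that of inelastic collapse in a wedge (McNamara and Young, 1992; Constantin et al., 1995). Our task is to derive it for the smooth closed loop, with errors controlled over infinitely many rebounds.

Section 2 states the problem. Sections 3 and 4 treat additive disturbances and gain variations. Section 5 evaluates the margins for an example.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|e\|_P^2=e^TPe$, and $v^+=\max\{v,0\}$. For matrices, $\langle X,Y\rangle_M=\operatorname{tr}(X^TMY)$, with norm $\|\cdot\|_M$. The symbols $C$ and $c_1$ denote large and small positive constants that may change from line to line.

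## 2. Preliminaries and Problem Statement

Let $\Omega_1,\dots,\Omega_s$ partition $\mathbb R^n$ into regions with nonempty interiors. While $x\in\Omega_i$, the plant and the reference system are

$$\dot x=A_ix+B_i(u+w)+f_i+d,\qquad \dot x_m=A_{mi}x_m+B_{mi}r+f_{mi}. \tag{1}$$

Here $u,r\in\mathbb R^p$, the matrix $B_{mi}$ has rank $p$, and $r$ is bounded, piecewise continuous and right-continuous. The disturbances are measurable and may depend on the state and the input in any way, subject to

$$|d|\le\bar d,\qquad |w|\le\bar w+\delta|u|,\qquad 0\le\delta<1. \tag{2}$$

The term $\delta|u|$ covers an input gain that varies in $[1-\delta,1+\delta]$.

We use the design of Liu and Buss (2021). There are unknown gains $K_i^*=[K_{xi}^*,K_{ri}^*,K_{fi}^*]$ with

$$A_{mi}=A_i+B_iK_{xi}^*,\qquad B_{mi}=B_iK_{ri}^*,\qquad f_{mi}=f_i+B_iK_{fi}^*.$$

A matrix $S_i$ is known such that $M_i=(K_{ri}^*S_i)^{-1}$ is symmetric positive definite. Hence $S_i^TB_{mi}^T=M_i^{-1}B_i^T$. Positive definite matrices $P_i,Q_i$ satisfy $A_{mi}^TP_i+P_iA_{mi}=-Q_i$, and $P$ denotes the active $P_i$.

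The error $e=x-x_m$ is required to satisfy $\|e\|_P<\rho(t)$, where $\rho(t)=(\rho_0-\rho_\infty)\mathrm e^{-l(t-t_0)}+\rho_\infty$ and $\rho_0>\rho_\infty>0$. With switching instants $t_k$ and $g>0$, the auxiliary bound is

$$\dot\epsilon=-h\epsilon+g,\qquad \epsilon(t_k)=\sqrt\mu\,\epsilon(t_k^-),\qquad \epsilon(t_0)\in(g/h,\rho_0). \tag{3}$$

We take $\mu$ such that $P_j<\mu P_i$ for all $i,j$. This holds for every $\mu>\max_{i,j}\lambda_{\max}(P_j)/\lambda_{\min}(P_i)$. We assume

$$0<l<h<\frac12\min_i\frac{\lambda_{\min}(Q_i)}{\lambda_{\max}(P_i)},\qquad \rho_\infty>\sqrt\mu\,\frac gh,\qquad t_k-t_{k-1}\ge\tau_D=\frac1{h-l}\ln\frac{\sqrt\mu\,(\rho_\infty-g/h)}{\rho_\infty-\sqrt\mu\,g/h}. \tag{4}$$

Under (4), Lemma 1 of Liu and Buss (2021) gives $g/h\le\epsilon(t)<\rho(t)$ for all $t$. The signals $x_m,\dot x_m$ are bounded uniformly over these switching signals. Indeed, the $P$-norm of the homogeneous reference solution decays at a rate exceeding $h$ between switches, and grows by at most $\sqrt\mu<\mathrm e^{h\tau_D}$ at each switch.

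For $\|e\|_P<\epsilon$, define

$$\phi=\frac{\|e\|_P^2}{\epsilon^2-\|e\|_P^2},\qquad \phi_d=\frac{\partial\phi}{\partial\|e\|_P^2}=\frac{(1+\phi)^2}{\epsilon^2}. \tag{5}$$

Let $\omega=(x^T,r^T,1)^T$ be the regressor. While subsystem $i$ is active,

$$u=K_i\omega,\qquad \dot K_i=-\phi_dS_i^TB_{mi}^TP_ie\,\omega^T-\sigma K_i, \tag{6}$$

and the other gains are frozen. The choice $\sigma=0$ gives the unprojected law of Liu and Buss. The choice $\sigma>0$ adds the leakage of Ioannou and Kokotović (1984). With $\tilde K_i=K_i-K_i^*$,

$$\dot e=A_{mi}e+B_i(\tilde K_i\omega+w)+d. \tag{7}$$

A *solution* is a Carathéodory solution on some interval $[t_0,T)$ that satisfies $\|e\|_P<\epsilon$ and obeys the dwell time in (4). As in the original work, the dwell time is a hypothesis. A solution *escapes* at $T<\infty$ if

$$V=\phi+\sum_i\|\tilde K_i\|_{M_i}^2$$

is unbounded on $[t_0,T)$. Otherwise it has a limit at $T$ strictly inside the barrier, so neither the barrier nor a blow-up terminates it.

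**Problem.** Determine the values of $\bar d$, $\bar w$ and $\delta$ for which solutions of (1)–(6) cannot escape.

## 3. Robustness against Additive Disturbances

### 3.1. Width of the Barrier

Let $\Pi_i=\mathrm{Id}-B_i(B_i^TP_iB_i)^{-1}B_i^TP_i$ be the $P_i$-orthogonal projector onto $\ker B_{mi}^TP_i$. The half-width of the barrier in the actuated directions is

$$D=\big(\epsilon^2-\|\Pi_ie\|_{P_i}^2\big)^{1/2}.$$

Since $\Pi_iB_i=0$, between switches we have

$$\frac{d}{dt}\Pi_ie=\Pi_i(A_{mi}e+d),\qquad \frac12\frac{d}{dt}D^2=\epsilon\dot\epsilon-(\Pi_ie)^TP_i(A_{mi}e+d). \tag{8}$$

Neither $u$ nor $w$ appears here. Set

$$d^*=\frac g{2h}\min\Big\{\frac{z^TQ_iz}{|P_iz|}:\ 1\le i\le s,\ B_{mi}^TP_iz=0,\ \|z\|_{P_i}=1\Big\}, \tag{9}$$

with $d^*=\infty$ if $n=p$. The inequality $\bar d<d^*$ is the usual control barrier condition at the boundary points where the input has no effect (cf. Wieland and Allgöwer, 2007).

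**Lemma 1.** *If $\bar d<d^*$, there is $D_1>0$, independent of $u$, $w$ and the initial data, such that every solution satisfies $D\ge\underline D:=\min\{D(t_0),D_1\}$. At every switch, $\phi(t_k)\le\phi(t_k^-)$, and $\phi(t_k)$ is bounded by a constant depending only on $\mu$ and the $P_i$.*

The proof is in Appendix A. The level $d^*$ cannot be raised by any other controller.

**Proposition 1.** *If $\bar d>d^*$, there are admissible initial data and a constant $d$ with $|d|=\bar d$ such that no locally integrable input keeps $\|e\|_P<\epsilon$.*

*Proof.* Let $i,z$ attain the minimum in (9), and put $d=\bar dP_iz/|P_iz|$. At $e=\epsilon z$, the second expression in (8) equals

$$\epsilon\big[g+\epsilon(\tfrac12z^TQ_iz-h)-\bar d\,|P_iz|\big].$$

This is negative for $\epsilon=\epsilon(t_0)$ close to $g/h$. It is therefore at most $-c_1$ in a neighbourhood of that pair $(e,\epsilon)$.

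Fix $x(t_0)$ in the interior of $\Omega_i$, and choose $x_m(t_0)$ so that $e(t_0)=(1-\eta)\epsilon(t_0)z$. Then $D(t_0)^2=O(\eta)$. While the bound holds, $\Pi_ie$, $\epsilon$ and $x_m$ have Lipschitz constants independent of $u$ and $\eta$, and $\|e-\Pi_ie\|_P<D$. Within the neighbourhood, $D^2$ decreases at rate at least $2c_1$. For small $\eta$, it therefore reaches zero in time $O(\eta)$, before the trajectory can leave the neighbourhood or $\Omega_i$. ∎

### 3.2. Stability Analysis

**Theorem 1.** *Consider (1)–(6) with $\bar d<d^*$, any $\bar w\ge0$, any $\sigma\ge0$ and any initial gains.*

*(a) No solution escapes if $\delta\le c_0\underline D$. The constant $c_0>0$ is independent of $\bar w$, $\bar d$, $\sigma$, the initial error and the initial gains.*

*(b) If $\delta=0$, then $\sqrt{1+V(t)}\le\sqrt{1+V(t_0)}+C(1+\bar w)(1+t-t_0)$.*

*(c) If $\sigma>0$, there is $\delta_1>0$, independent of $\bar w$ and the initial gains, such that for $\delta\le\delta_1$ the signals $x,u,\phi,K_i,\dot K_i$ are bounded uniformly in time.*

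*In each case the barrier is never reached, and $\|e\|_P<\epsilon<\rho$.*

*Proof.* Constants in this proof do not depend on $w$ or on the gains $K_i$. Put

$$N_i(t)=[\,B_i^TP_i,\ 0,\ -B_i^TP_ix_m(t)\,],\qquad y=N_i\omega=B_i^TP_ie.$$

Both $N_i$ and $\dot N_i$ are bounded. Let $\beta_0^2=\min_i\lambda_{\min}(B_i^TP_iB_i)$ and $y_0=\beta_0\underline D/2$. Let $C_0$ bound the absolute value of

$$H=e^TP_i(A_{mi}e+d)-\|e\|_P^2\,\dot\epsilon/\epsilon$$

inside the barrier. On a time interval where $|w|\le W$, define

$$\kappa=\frac W{y_0}+\frac{C_0+1}{y_0^2},\qquad \Theta_i=\tilde K_i+\kappa N_i.$$

The constant $\kappa$ is used only in the analysis.

*Phase 1: between switches.* Substitute $\tilde K_i\omega=\Theta_i\omega-\kappa y$ into (7). The terms $\pm2\phi_dy^T\Theta_i\omega$ cancel, and the active subsystem satisfies

$$\frac d{dt}\big(\phi+\|\Theta_i\|_{M_i}^2\big)=2\phi_d\big(H+y^Tw-\kappa|y|^2\big)+2\langle\Theta_i,\kappa\dot N_i-\sigma K_i\rangle_{M_i}. \tag{10}$$

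If $\epsilon^2-\|e\|_P^2\le\frac34\underline D^2$, Lemma 1 gives $\|e-\Pi_ie\|_P\ge\underline D/2$. Then $|y|\ge y_0$, and

$$H+y^Tw-\kappa|y|^2\le C_0+|y|(W-\kappa y_0)\le-1.$$

Elsewhere $\phi_d$ is bounded. In both cases the first term on the right of (10) is at most $-2\phi_d+C\kappa$.

Since $K_i=\Theta_i+K_i^*-\kappa N_i$, the second term is at most $-2\sigma\|\Theta_i\|_{M_i}^2+C\kappa\|\Theta_i\|_{M_i}$. Also $\phi_d\ge(1+\phi)/\rho_0^2$. Hence $Z=(1+\phi+\|\Theta_i\|_{M_i}^2)^{1/2}$ obeys

$$\dot Z\le-\alpha Z+C\kappa,\qquad\alpha=\min\{\sigma,\rho_0^{-2}\}. \tag{11}$$

For an inactive subsystem, $\dot\Theta_j=\kappa\dot N_j$. Thus $R_\kappa=(1+\phi+\sum_j\|\Theta_j\|_{M_j}^2)^{1/2}$ satisfies $\dot R_\kappa\le C_1\kappa$ for a constant $C_1$.

*Phase 2: switching instants.* Each $\Theta_j$ is continuous, so $R_\kappa$ does not jump upwards, by Lemma 1. Put $R=\sqrt{1+V}$ and $\bar N=\sup_t(\sum_j\|N_j\|_{M_j}^2)^{1/2}$. Then $|R_\kappa-R|\le\kappa\bar N$. If $|w|\le W$ on $[\tau,t]$, it follows that

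$$R(t)\le R(\tau)+\kappa\big(2\bar N+C_1(t-\tau)\big). \tag{12}$$

Taking $W=\bar w$ proves (b).

For (a), boundedness of $\omega$ gives $|u|\le C_2R$. Let $R^*$ be the supremum of $R$ over a compact interval $[\tau,t]$ of length at most $\bar N/C_1$. Inequality (12) with $W=\bar w+\delta C_2R^*$ gives

$$R^*\le R(\tau)+C(1+\bar w)+3\bar NC_2\,\delta R^*/y_0.$$

With $c_0=\beta_0/(12\bar NC_2)$, the last term is at most $R^*/2$. Iterating over intervals of this fixed length bounds $R$ on every bounded time interval.

For (c), suppose $|w|\le W$ on $[t_0,t]$. When subsystem $i$ is activated at $t_k$ with $k\ge1$, Lemma 1 gives $Z(t_k)\le\|\tilde K_i(t_k)\|_{M_i}+C\kappa$. By (11), a complete activation therefore yields

$$\|\tilde K_i(t_{k+1})\|_{M_i}\le\mathrm e^{-\alpha\tau_D}\|\tilde K_i(t_k)\|_{M_i}+C\kappa.$$

The gain is frozen until its next activation, and $Z(t_0)\le R(t_0)+C\kappa$. Summing the geometric series and applying (11) within each activation gives

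$$\sup_{[t_0,t]}R\le C\big(R(t_0)+1+W\big).$$

Now take $W=\bar w+\delta C_2\sup_{[t_0,t]}R$. For small $\delta$, the last term can be absorbed on the left. Thus $V$ is bounded, and the remaining bounds follow from (5) and (6). ∎

**Remark 1.** Projection onto a fixed bounded set would bound $u$ inside the barrier, so a large enough constant matched disturbance would defeat it. Theorem 1 has no such limit. It also covers every $w$ that grows sublinearly in $|u|$, since such a $w$ satisfies (2) for each $\delta>0$ with a suitable $\bar w$.

## 4. Robustness against Input Gain Variations

Theorem 1 restricts $\delta$ in proportion to the width of the barrier. We now show that this restriction is real, and find its exact form for one input.

### 4.1. Motion along a Chord

Let subsystem $i$ be active. Choose a unit eigenvector $q$ of $M_i^{-1}B_i^TP_iB_i$, with eigenvalue $\lambda>0$. If $p=1$, take $q=1$. Put

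$$b=B_iq,\qquad \beta=\|b\|_{P_i},\qquad c=D/\beta.$$

The *chord* is the segment with end points $x_\pm=x_m+\Pi_ie\pm cb$. Both end points lie on the barrier. The corresponding regressors $\omega_\pm=(x_\pm^T,r^T,1)^T$ are linearly independent. Let $\psi\in(0,\pi)$ be the angle between them, and define

$$\delta^*(\psi)=\begin{cases}\dfrac{2\sin\psi}{1+\sin^2\psi},&\psi<\pi/2,\\[2mm]1,&\psi\ge\pi/2.\end{cases} \tag{13}$$

We also use

$$a=\sqrt{\frac{1+\delta}{1-\delta}},\qquad\Delta=2\sqrt a-(1+a)\cos\psi.$$

The sign of $\Delta$ is that of $\delta^*(\psi)-\delta$. For $\psi\ge\pi/2$ both are positive. For $\psi<\pi/2$, $\Delta$ has the sign of $\sin\psi-\chi$, where $\chi=(a-1)/(a+1)$, and $\delta=2\chi/(1+\chi^2)$.

If $p=1$, the state always lies on the chord. We can write $e=\Pi_ie+c\xi b$ with $|\xi|<1$, and

$$\omega=\tfrac{1+\xi}2\,\omega_++\tfrac{1-\xi}2\,\omega_-.$$

Put $\Phi(\xi)=1/(2(1-\xi^2))$ and $\gamma=\lambda\epsilon^2/(\beta^4c^3)$, so that $1+\phi=2\epsilon^2\Phi/D^2$. With $\theta=K_i^T$, equations (6) and (7) become

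$$c\dot\xi=\hat u+\hat w+\nu,\qquad\hat u=\theta^T\omega,\qquad\dot\theta=-\gamma\Phi'(\xi)\,\omega-\sigma\theta,\qquad|\hat w|\le\delta|\hat u|. \tag{14}$$

The term $\nu$ collects the contributions of $A_{mi}e$, $K_i^*\omega$, $d$, $\dot c\,\xi$ and the bounded part of $w$. It is bounded independently of $\theta$ as long as $D$ is bounded below.

To study (14) near a given instant, denote by bars the one-sided limits of $\omega_\pm,c,\gamma$ there, and let $\psi$ be the limiting angle. Fix a small $\eta>0$. Choose an interval $J$ adjacent to that instant, of length at most $\eta$, on which $\omega_\pm,c,\gamma$ are within $\eta$ of their limits. Write $\tau_0$ for its left end point, and put $n_\pm=\bar\omega_\pm/|\bar\omega_\pm|$.

We call $\{\pm\xi>1-\eta\}$ the *layers*. An *excursion* is a maximal time interval spent in one layer. Define the accumulated impulses

$$I_\pm(t)=I_\pm(\tau_0)+|\bar\omega_\pm|\int_{\tau_0}^t\gamma\,|\Phi'(\xi)|\,\mathbf 1_{\{\pm\xi>1-\eta\}}\,dt',\qquad I=I_++I_-,$$

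with $I_+(\tau_0)=0$ and $I_-(\tau_0)\ge0$. The latter value is zero unless stated otherwise. Finally, set

$$v_\pm=I_\mp\cos\psi-I_\pm,\qquad G(v)=\tfrac12\big(v^2+\delta v|v|\big).$$

Up to scaling and small errors, $v_\pm$ is the outward input at the end point $x_\pm$. In the rest of this section, $C$, $c_1$ and the constants in $O(\cdot)$ are independent of $\eta$ and of the size of $I$.

**Lemma 2.** *Let (14) hold on $J$, with $\eta$ small. There is a constant $C_\eta$, which depends on the initial value only through $\theta(\tau_0)-I_-(\tau_0)n_-$, such that*

$$|\theta-I_-n_-+I_+n_+|+|\nu|\le C\eta I+C_\eta. \tag{15}$$

*Once $I\ge C_\eta/\eta$, we have*

$$\hat u=\tfrac{1+\xi}2|\bar\omega_+|v_+-\tfrac{1-\xi}2|\bar\omega_-|v_-+O(\eta I), \tag{16}$$

*and, in the layer $\pm$,*

$$\pm c\dot\xi\le|\bar\omega_\pm|\,G'(v_\pm)+O(\eta I). \tag{17}$$

*During an excursion that then starts at time $\tau$, writing $v$ for the corresponding $v_\pm$,*

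$$0\le\bar\gamma\bar c\,\big[\Phi(\xi(t))-\Phi(1-\eta)\big]\le G(v(\tau))-G(v(t))+O(\eta I(t)^2), \tag{18}$$

$$v(\tau)\ge-C\eta I(\tau),\qquad-v(t)\le a\,v(\tau)^++C\sqrt\eta\,I(t). \tag{19}$$

*If $\hat w=\delta\xi|\hat u|$, then (17) and the second inequality in (18) are equalities, with error terms of the same order.*

The proof is in Appendix B. Inequality (19) says that the barrier is a wall with restitution coefficient at most $a$.

### 4.2. Gain Margin

**Theorem 2.** *Consider (1)–(6) with any $\sigma\ge0$.*

*(a) Let $p=1$ and $\bar d<d^*$. If a solution escapes at $T$, then $\psi(T^-)$ exists and $\delta\ge\delta^*(\psi(T^-))$.*

*(b) Let $p\ge1$ and $d=0$. Suppose that at $t_0$ the state lies on the chord, the chord lies in the interior of $\Omega_i$, and $\delta>\delta^*(\psi(t_0))$. Then, for any initial gains and any $\tau_*>0$, there are a finite $\bar w$ and a disturbance satisfying (2) for which the solution escapes before $t_0+\tau_*$, without switching. If $p=1$, this can also be achieved with $\bar w=0$ from suitable initial gains.*

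*In the solutions of (b), $K_i$, $u$ and $\phi$ are unbounded, and $e$ has no limit at the escape time.*

*Proof of (a).* By the dwell time, there is no switch just before $T$. There $x_m$, $\Pi_ie$ and $\epsilon$ are Lipschitz, $r$ has a left limit, and $D\ge\underline D$. So the required limits exist. Suppose $\Delta>0$, and apply Lemma 2 on $J=[\tau_0,T)$.

If $I$ were bounded, then $\theta$ and $\dot\xi$ would be bounded and $\Phi'(\xi)$ would be integrable. Then $\Phi$ would be bounded, contrary to escape. Hence $I\to\infty$.

Suppose that eventually only the layer $+$ is visited. Then $I_-$ is eventually constant and $v_+/I\to-1$. By (17), $\dot\xi<0$ in that layer from some time on. So $\xi$ stays away from $1$ and $I$ is bounded, a contradiction. The layer $-$ is treated in the same way.

Thus the solution alternates between the layers infinitely often. Group consecutive excursions into the same layer into a *visit*. Let $L_j>0$ be the impulse of the visited layer at the end of visit $j$. At the start of visit $j+1$,

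$$v=L_j\cos\psi-L_{j-1}.$$

For large $j$, the first inequality in (19) and continuity give $v\ge-C\eta(L_j+L_{j-1})$. Hence $L_{j-1}\le2L_j$ and $v^+\le v+C\eta L_j$.

During the visit, $v$ is nonincreasing, and $v$ and $I$ change only during excursions. The second inequality in (19) therefore holds throughout the visit, with $v(\tau)$ replaced by its value at the start of the visit. At the end of the visit it reads

$$L_{j+1}-L_j\cos\psi\le a\,(L_j\cos\psi-L_{j-1})+C\sqrt\eta\,(L_j+L_{j+1}).$$

For small $\eta$ this first gives $L_{j+1}\le CL_j$, and then

$$L_{j+1}\le\big[(1+a)\cos\psi+C\sqrt\eta\,\big]L_j-aL_{j-1}.$$

Put $\varrho_j=L_j/L_{j-1}$. Since $\varrho_j+a/\varrho_j\ge2\sqrt a$,

$$\varrho_{j+1}\le(1+a)\cos\psi+C\sqrt\eta-\frac a{\varrho_j}\le\varrho_j-\Delta+C\sqrt\eta.$$

If $C\sqrt\eta<\Delta/2$, the ratios eventually become negative, which is impossible. ∎

*Proof of (b).* Here $\Delta<0$, so $a>1$ and

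$$\cos\psi>\frac{2\sqrt a}{1+a}>\frac1{\sqrt a}. \tag{20}$$

*Phase 1: reduction.* Seek the gains in the form $K_i=\mathrm e^{-\sigma(t-t_0)}K_i(t_0)+q\theta^T$ with $\theta(t_0)=0$. Choose

$$w=-(B_i^TP_iB_i)^{-1}B_i^TP_iA_{mi}e-\big(\mathrm e^{-\sigma(t-t_0)}K_i(t_0)-K_i^*\big)\omega+q\hat w. \tag{21}$$

Then $\dot e=\Pi_iA_{mi}e+b(\hat u+\hat w)$, so the state remains on the chord. There,

$$S_i^TB_{mi}^TP_ie=\lambda c\xi q.$$

Hence (6) and (7) reduce to the differential equations in (14), with $\nu=-\dot c\,\xi$. The first two terms of (21), as well as $u-q\hat u$, are bounded inside the barrier. So $w$ satisfies (2) for some $\bar w$ whenever $|\hat w|-\delta|\hat u|$ is bounded above.

Take $\eta<1-|\xi(t_0)|$. By (8), an interval $J$ starting at $t_0$ can be chosen independently of $\hat w$ and $\theta$. Make it shorter than $\tau_*$, and so short that $r$ is continuous and the chord remains inside $\Omega_i$.

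*Phase 2: the initial impulse.* On the first half of $J$, prescribe a Lipschitz path $\xi$ in $(-1,1-\eta)$ from $\xi(t_0)$ to $0$. It is realized by the bounded signal $\hat w=\frac d{dt}(c\xi)-\hat u$. By letting the path stay near $-1$ for a while, we make $L_1:=I_-$ as large as we wish, while $L_0:=I_+=0$. Estimate (15) holds through this phase, since its proof does not use the bound on $\hat w$. From then on, use

$$\hat w=\delta\xi|\hat u|.$$

For the variant with $p=1$ and $\bar w=0$, omit (21) and the prescribed path. Use (14) with $\theta=K_i^T$, $\theta(t_0)=L_1n_-$, $I_-(t_0)=L_1$ and $w=\delta\xi|u|$. In both cases $C_\eta$ is independent of $L_1$, and we take $L_1\ge\max\{1,C_\eta/\eta\}$.

*Phase 3: one rebound.* Suppose that at some time $|\xi|\le1-\eta$ and

$$(I_-,I_+)=(L_j,L_{j-1}),\qquad L_j\ge\sqrt a\,L_{j-1},\qquad L_j\ge L_1.$$

We claim that, within time $C/L_j$, the solution completes an excursion into the layer $+$ and ends it with $I_+=L_{j+1}\ge\sqrt a\,L_j$.

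By (20), both $v_0:=v_+=L_j\cos\psi-L_{j-1}$ and $-v_-=L_j-L_{j-1}\cos\psi$ are at least $c_1L_j$. By (14)–(16), $\dot\xi\ge c_1L_j$ until the layer $+$ is reached. During the ensuing excursion, (19) gives $I\le CL_j$, and (18) bounds $\Phi$. So the solution continues throughout it.

The variable $v=v_+$ decreases through three ranges.

- While $v\ge v_0/2$, equality in (17) gives $\dot\xi\ge c_1L_j$.
- While $|v|\le v_0/2$, we have $G(v)\le G(v_0)/4$. Equality in (18) gives $\Phi-\Phi(1-\eta)\ge c_1L_j^2$, so the excursion cannot end. Since $\Phi'=4\xi\Phi^2$, we obtain $-\dot v\ge c_1L_j^4$.
- While $v\le-v_0/2$, inequality (17) gives $\dot\xi\le-c_1L_j$.

Each range lasts at most $C/L_j$. At the exit, $v<0$ and $G(v)=G(v_0)+O(\eta L_j^2)$. Thus $-v\ge av_0-C\sqrt\eta L_j$, and

$$L_{j+1}\ge(1+a)L_j\cos\psi-aL_{j-1}-C\sqrt\eta\,L_j\ge\big(\sqrt a-\Delta-C\sqrt\eta\,\big)L_j.$$

The claim follows for small $\eta$. It also holds with the two layers interchanged.

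*Phase 4: accumulation.* By induction, $L_j\ge a^{(j-1)/2}L_1$. All rebounds together take time at most $\sum_jC/L_j\le C/L_1$, so they fit into $J$ when $L_1$ is large. By (15) and the independence of $n_\pm$, we have $|\theta|\to\infty$. Phase 3 shows that $\hat u$ and $\Phi$ are unbounded and that $\xi$ enters both layers infinitely often. ∎

**Corollary 1.** *Under the conditions of Section 2, the following hold.*

*(a) If $n>p$, then for every $\delta\in(0,1)$ some admissible initial data and some disturbance satisfying (2), with $d=0$ and a finite $\bar w$, produce an escape.*

*(b) Let $n=p=1$, $P_i=1$, $f_{mi}=0$, $r\equiv0$ and $x_m(t_0)=0$. Suppose that $g/h<1$ and that $[-g/h,g/h]$ lies in the interior of one region. Escape is impossible for all admissible $\epsilon(t_0)$, initial errors, initial gains and disturbances if and only if*

$$\delta\le\tanh\big(4\operatorname{artanh}(g/h)\big).$$

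*Proof.* Every point of the segment from $\omega_-$ to $\omega_+$ has norm at least one. Hence $\psi\le|\omega_+-\omega_-|$, and

$$\delta^*(\psi)\le2\psi\le\frac{4D}{\sqrt{\lambda_{\min}(P_i)}}. \tag{22}$$

For (a), take $e(t_0)$ in $\ker B_{mi}^TP_i$ close to the barrier, and $x(t_0)$ at a fixed interior point of $\Omega_i$. Then $D(t_0)$ is arbitrarily small, and Theorem 2(b) applies.

For (b), we have $d^*=\infty$, $\omega_\pm=(\pm\epsilon,0,1)^T$ and $\psi=2\arctan\epsilon$. So $\delta^*=\tanh(4\operatorname{artanh}\epsilon)$ for $\epsilon<1$, and $\delta^*=1$ otherwise. Sufficiency follows from Theorem 2(a), because $\epsilon(T^-)>g/h$ for finite $T$. Necessity follows from Theorem 2(b) with $\epsilon(t_0)$ close to $g/h$. ∎

**Remark 2.** For any $p$, Theorem 1(a) and (22) show that the margin has exact order $D(t_0)$ as $D(t_0)\to0$. This holds for $\bar d<d^*$, bounded reference signals, and initial data on a chord inside one region. For $p=1$, the threshold (13) at a given chord does not depend on the adaptation gain $S_i$ or on the leakage $\sigma$. Retuning either of them does not remove the escape.

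**Remark 3.** For $p=1$ and $\bar d<d^*$, a standard nonlinear damping term (Krstić et al., 1995) does remove it. Use $u=K_i\omega-F$ with $F=\phi_dS_iB_{mi}P_i e$ read as the scalar $\phi_d\,y/M_i$, and take $W=\bar w$ in the definition of $\kappa$. The right side of (10) increases by at most

$$2M_i\big[-(1-\delta)F^2+\delta|F|\,|K_i\omega|\big]\le\frac{M_i\delta^2}{2(1-\delta)}|K_i\omega|^2.$$

Hence $\frac d{dt}R_\kappa^2\le CR_\kappa^2$, and no solution escapes for any $\delta<1$.

## 5. Numerical Example

We evaluate the formulas for the two-mass system of Liu and Buss (2021, Section 5), with diagonal $S_i$. There $n=4$, $p=2$ and $g/h=1/12$. Each $P_i$ consists of two copies of the block

$$\begin{bmatrix}140&2\\2&5.2\end{bmatrix},\qquad\begin{bmatrix}121.25&3.125\\3.125&6.64\end{bmatrix},\qquad\begin{bmatrix}182.857&1.02\\1.02&3.644\end{bmatrix}$$

for $i=1,2,3$, respectively. The robust theorem of that paper requires $A_{mi}^TP_i+P_iA_{mi}+P_i<0$, which fails for these matrices.

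Forces on the masses are matched. Theorem 1 therefore admits every bounded disturbance force, as long as the dwell time is respected. For an additional unmatched disturbance, write a block as $[p_{jk}]$. The minimum in (9) is attained for $i=3$ and gives

$$d^*=\frac gh\cdot\frac{p_{12}/p_{22}}{\sqrt{p_{11}-p_{12}^2/p_{22}}}\approx1.7\times10^{-3}.$$

For the gain margin, take $r=(0,2)^T$, $e(t_0)=0$, and the reference equilibrium $x_m=(5/16,0,27/16,0)^T$, which is interior to $\Omega_2$. Choose the second input as $q$. The chord then runs along the velocity of the second mass and stays in $\Omega_2$, with

$$\tan\frac\psi2=\frac{\epsilon}{\sqrt{6.64\,(|x_m|^2+|r|^2+1)}}\approx0.138\,\epsilon.$$

As $\epsilon(t_0)\to g/h$, formula (13) tends to approximately $0.046$. Near the floor of the auxiliary bound, a 5% gain variation in one actuator, together with a suitable bounded force, therefore causes finite escape. This happens even from the nominal gains.

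## 6. Conclusion

Under the matching and dwell time conditions, the barrier adaptation law needs no projection against bounded additive disturbances below the level $d^*$, which is optimal for the auxiliary bound. It is vulnerable instead to variations of the input gain. For one input, the threshold for finite escape is determined by the angle between two regressors, and it shrinks with the width of the barrier. The case $\delta=\delta^*$ and the exact constant for several inputs remain open.

## Appendix A. Proof of Lemma 1

Choose $\mu'<\mu$ with $P_j\le\mu'P_i$ for all $i,j$. At a switch, $\|e\|_P^2/\epsilon^2$ is multiplied by at most $\mu'/\mu$. Therefore

$$\phi(t_k)\le\min\Big\{\phi(t_k^-),\frac{\mu'}{\mu-\mu'}\Big\},\qquad D(t_k)^2\ge(\mu-\mu')\Big(\frac gh\Big)^2.$$

If $n=p$, then $D=\epsilon\ge g/h$ and the proof is complete. Otherwise, consider the compact set on which $\|e\|_{P_i}\le\epsilon$, $\epsilon\in[g/h,\rho_0]$ and $|d|\le\bar d$. Where $D=0$, we have $e=\epsilon z$ with $z$ as in (9). By (4), $\frac12z^TQ_iz>h$. So (8) gives

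$$\frac12\frac d{dt}D^2\ge\epsilon\Big[g+\epsilon\big(\tfrac12z^TQ_iz-h\big)-\bar d\,|P_iz|\Big]\ge\epsilon\,|P_iz|\,(d^*-\bar d)>0.$$

By compactness, this derivative is positive whenever $D\le D_1$, for some $D_1>0$ common to all subsystems. Decrease $D_1$, if necessary, so that $D_1\le\sqrt{\mu-\mu'}\,g/h$. Then $D$ never falls below $\min\{D(t_0),D_1\}$. ∎

## Appendix B. Proof of Lemma 2

Variation of constants gives

$$\theta(t)=\mathrm e^{-\sigma(t-\tau_0)}\theta(\tau_0)-\int_{\tau_0}^t\mathrm e^{-\sigma(t-t')}\gamma\,\Phi'(\xi)\,\omega\,dt'.$$

The exponentials are $1+O(\eta)$. Outside the layers, the integrand is bounded by a constant depending on $\eta$. In the layer $\pm$, the sign of $\Phi'$ is $\pm$ and $\omega=\bar\omega_\pm+O(\eta)$. Together with the bound on $\nu$, this proves (15).

For $I\ge C_\eta/\eta$, it follows that $\theta^Tn_\pm=\pm v_\pm+O(\eta I)$ and $\nu=O(\eta I)$. This proves (16). In the layer $\pm$, (16) reads

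$$\pm\hat u=|\bar\omega_\pm|v_\pm+O(\eta I).$$

Since $|\hat w|\le\delta|\hat u|$ and $G'(v)=v+\delta|v|$, we obtain (17). If $\hat w=\delta\xi|\hat u|$, then $\pm\hat w=\delta|\hat u|+O(\eta I)$, and equality holds.

During an excursion, $\dot I=-\dot v=|\bar\omega_\pm|\gamma|\Phi'|$. Using $\bar\gamma\bar c/(\gamma c)=1+O(\eta)$ and $\dot\xi=O(I)$, we get

$$\bar\gamma\bar c\,\frac d{dt}\Phi(\xi)=\frac{\bar\gamma\bar c}{\gamma c}\cdot\frac{\pm c\dot\xi}{|\bar\omega_\pm|}\,\dot I\le-G'(v)\dot v+O(\eta I)\,\dot I,$$

with equality in the same special case. Integration proves (18).

For $v<0$ we have $G'(v)=(1-\delta)v$. If $v(\tau)<-C\eta I(\tau)$ with $C$ sufficiently large, (17) would force $\pm\dot\xi<0$ almost everywhere on an initial part of the excursion. This is impossible, and the first inequality in (19) follows.

The second inequality is trivial if $v(t)\ge0$. Otherwise, (18) and the first inequality give

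$$(1-\delta)\,v(t)^2\le(1+\delta)\,\big(v(\tau)^+\big)^2+C\eta I(t)^2.$$

Taking square roots completes the proof. ∎
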